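# Min-Entropy Splitting Against Quantum Side Information Holds After Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-entropy-splitting lemma is false when the adversary's information is quantum. We show that its cryptographic consequence is nevertheless true. Let two classical strings have joint min-entropy $2\ell+t$ given a quantum register, and compress each to $\ell$ bits with its own independent two-universal hash function. The resulting state is $4\cdot2^{-t/4}$-close to one in which a classical bit points to an output that is uniform given the other output, the bit, the hash functions and the register. The threshold $2\ell$ is optimal, and the theorem extends to any fixed number of strings.

As an application, we find the exact asymptotic security region of the non-interactive 1-out-of-2 Oblivious Transfer protocol of Damgård, Fehr, Renner, Salvail and Schaffner. With $n$ transmitted qubits and a receiver who stores $q\le n$ qubits, the boundary is $4\ell+q=n$. Security was previously known for $4\ell+4q<n$. The proof uses a tight min-entropy uncertainty relation with quantum memory, which we also derive.

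We further show that the memory threshold of the related Bit Commitment scheme is $n/2$ for strong binding and $n$ for weak binding. The known sufficient bounds were $n/4$ and $n/2$.

## 1 Introduction

Many security proofs for two-party protocols reach a point where Alice holds two strings $X_1,X_2$ and Bob is known to be uncertain about the pair. One then wants to conclude that there is a particular string about which he is uncertain. If Bob's information is classical, the *min-entropy-splitting lemma* [Wul07, DFRSS07] provides this. Joint min-entropy $\alpha$ implies that there is a random index $C$ such that the string not indexed by $C$ has min-entropy about $\alpha/2$. Hashing both strings then gives oblivious transfer (OT), with $C$ as Bob's choice.

If Bob's information is quantum, the lemma fails. In a folklore example, $X_1$ and $X_2$ are uniform $k$-bit strings and Bob holds

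$$\tfrac1{\sqrt2}\big(|1\rangle|x_1\rangle+|2\rangle|x_2\rangle\big).$$

The joint min-entropy is at least $k-1$. Bob's state is pure given $(x_1,x_2)$, so any classical $C$ is conditionally independent of it. By measuring, he therefore obtains the string not indexed by $C$ with probability $1/2$.

Existing proofs avoid the difficulty in one of two ways. They split with respect to Bob's classical information and subtract his quantum memory afterwards, or they add interaction to the protocol. But OT does not need $C$ to exist jointly with $X_1,X_2$. It needs $C$ only jointly with the hash values. This suggests a question that, to our knowledge, has not been considered: *can hashing create a classical choice that did not exist before?* We show that it always does, under the same entropy condition as in the classical case.

**Splitting Theorem (informal):** *Let $X_1,X_2$ be classical and $E$ quantum, and let $F_1,F_2$ be independent two-universal hash functions with $\ell$-bit outputs. If*

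$$H_{\min}(X_1X_2|E)\ \ge\ 2\ell+t,$$

*then, up to an error exponentially small in $t$, there is a classical index $C$ such that the other hash value is uniform given $C$, $F_C(X_C)$, the hash functions and $E$.*

No bound on the size of $E$ is needed. The proof splits a purification into two orthogonal branches, in each of which one string has half of the min-entropy. It then shows that hashing removes the interference between the branches.

*Application I: Oblivious Transfer in the Bounded-Quantum-Storage Model.* In the protocol of [DFRSS07], Alice sends $n$ BB84 qubits. After Bob's quantum memory has been reduced to $q$ qubits, she announces the bases and hashes the bits of each basis separately. Bob sends nothing. That paper proves security when $n/4-2\ell-q\in\Omega(n)$ and notes an improvement to $n/4-\ell-q\in\Omega(n)$. Each stored qubit is thus charged a full bit of output, and nothing follows for $q\ge n/4$. The true cost is a quarter of a bit.

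**The Security Region of Non-Interactive OT:** *Let $q\le n$. The protocol has exponentially small error if $n-q-4\ell\in\Omega(n)$. It has error exponentially close to $1$ if $4\ell+q-n\in\Omega(n)$.*

More generally, fix $m$ mutually unbiased bases in a fixed dimension $d$. The corresponding protocol gives 1-out-of-$m$ OT with boundary $2m\ell+q=n\log d$. This is shown in Sect. 4.

*Application II: Bit Commitment.* The commitment scheme of [DFSS05] uses the same quantum transmission and no hashing. It was known to be weakly binding for $q$ below $n/2$ [DFSS05], and strongly binding for $q$ below $n/4$ [DFRSS07]. The latter bound is still the one in use [GL24]. In Sect. 5 we prove the following.

**The Two Binding Thresholds:** *Up to an arbitrarily small linear margin, the scheme is strongly binding exactly when $q<n/2$, and weakly binding exactly when $q<n$.*

The attack above $n/2$ is a version of the example above. So for $n/2<q<n$, a receiver in the OT protocol can indeed keep his choice in superposition, and it is the hashing that makes the choice classical.

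*History and Related Work.* Classical splitting is due to Wullschleger [Wul07], who also obtained the threshold $2\ell$ against classical adversaries. A version for many strings appears in [DFSS07]. Classically, sender-security can also be characterized by the secrecy of linear functions that depend on both outputs [DFSS06]. This fails in the quantum case: a qubit can hide the XOR of two bits and still allow either one to be guessed with probability $\cos^2(\pi/8)$; see [CKS13].

The work closest to our technique is by König and Renner [KR11]. They decompose a purification into orthogonal components that obey a chain rule, and recombine these to prove a sampling theorem. Our Lemma 3.2 is a decomposition of that kind. The new step is to turn the label of a component into a classical variable. Our expansion into mean-zero terms resembles the one used for multi-party decoupling in [CW24].

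The OT protocol goes back to Wiesner [Wie83]. Schaffner [Sch10] extended this style of analysis to noisy storage, still splitting classically. König, Wehner and Wullschleger [KWW12] tolerate $q<n/2$ with a different protocol that uses interactive hashing. Dupuis, Fawzi and Wehner [DFW15] proved the primitive underlying that protocol secure up to $q=n-O(\log^2n)$. Their uncertainty relation passes through the collision entropy and does not reach the value $(n-q)/2$ that we need. Another non-interactive protocol is given in [FGNZ24].

We obtain our uncertainty relation from the von Neumann relation of Berta et al. [BCCRR10] and a multiplicativity theorem of Devetak, Junge, King and Ruskai [DJKR06]. The idea of applying such theorems to conditional Rényi entropies is developed in [FKRV25].

## 2 Preliminaries

### 2.1 Notation and Terminology

All spaces are finite-dimensional, logarithms are binary, and $[m]=\{1,\dots,m\}$. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator norm, and $\delta(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Inverses are taken on the support. For a projector $Q$ we put $Q^\perp=\mathbb 1-Q$. A cq-state is written $\rho_{XE}=\sum_x|x\rangle\langle x|\otimes\rho^x$, where $\operatorname{tr}\rho^x=P_X(x)$. For $J\subseteq[m]$ we abbreviate $(X_j)_{j\in J}$ to $X_J$.

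A random function $F$ with values in $\{0,1\}^\ell$ is *two-universal* if $\Pr[F(x)=F(x')]\le 1/L$ whenever $x\ne x'$. Here and below, $L=2^\ell$.

### 2.2 Smooth Rényi Entropy

The conditional min-entropy is

$$H_{\min}(A|E)=-\log\min\{\operatorname{tr}\sigma:\ \rho_{AE}\le\mathbb 1_A\otimes\sigma\}.$$

The smooth version $H^\varepsilon_{\min}$ is its maximum over subnormalized states $\tilde\rho$ with $\|\sqrt\rho\sqrt{\tilde\rho}\|_1^2\ge1-\varepsilon^2$. The maximizer can be taken classical on the classical registers of $\rho$ [Tom16].

For $p>1$ and $1/p+1/p'=1$, the sandwiched Rényi entropy is

$$H_p(A|E)=-p'\log\inf_{\sigma}\big\|\sigma^{-1/2p'}\rho_{AE}\,\sigma^{-1/2p'}\big\|_p,$$

where $\sigma$ ranges over full-rank states on $E$. Let $H$ denote von Neumann entropy and let $\kappa=\log(1+2\dim A)$. We use three standard bounds; see [Tom16] and [DFR20, Lemmas B.9 and B.10]:

$$H_{\min}(A|E)\le H_p(A|E)\le H(A|E),\tag{1}$$

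$$H_p(A|E)\ge H(A|E)-(p-1)\kappa^2\qquad\text{for }p<1+1/\kappa,\tag{2}$$

$$H^\varepsilon_{\min}(A|E)\ge H_p(A|E)-\frac{\log(2/\varepsilon^2)}{p-1}\qquad\text{for }p\le2,\ 0<\varepsilon<1.\tag{3}$$

### 2.3 Multiplicativity of Completely Bounded Norms

The next lemma is Theorem 11 of [DJKR06] in entropic form. Appendix A.1 gives the translation.

**Lemma 2.1.** *Let $\Phi$ be a channel from $A$ to $Y$. Let $p>1$, $0<\beta\le1$ and $1/r'=\beta/p'$. Suppose that $H_p(Y|E)\ge h+\beta H_r(A|E)$ for every register $E$ and every state on $AE$. Then, when $\Phi^{\otimes n}$ is applied to any state on $A_1\cdots A_nE$,*

$$H_p(Y_1\cdots Y_n|E)\ge nh+\beta H_r(A_1\cdots A_n|E).$$

## 3 The Splitting Theorem

We first set up two tools. Fix a cq-state $\rho_{XE}$ with $X=(X_1,\dots,X_m)$. Let $\mathcal H=\bigoplus_x\mathcal H_E$, let $\Pi_x$ project onto the summand $x$, and let $\Pi_{x_J}$ be the sum of those $\Pi_x$ that agree with $x_J$. The operator

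$$K=\sum_x|x\rangle\otimes\sqrt{\rho^x}\ :\ \mathcal H_E\to\mathcal H$$

is a purification written as a matrix. It satisfies $K^\dagger\Pi_xK=\rho^x$ and $\|K\|_2=1$.

For any $W:\mathcal H_E\to\mathcal H$ and nonempty $J\subseteq[m]$, define

$$\nu_J(W)=\min\big\{\sqrt{\operatorname{tr}\sigma}:\ W^\dagger\Pi_{x_J}W\le\sigma\text{ for all }x_J\big\}.$$

Thus $\nu_J(K)^2=2^{-H_{\min}(X_J|E)}$. If $\sigma$ and $\sigma'$ are feasible for $W$ and $W'$, then $(1+a)\sigma+(1+1/a)\sigma'$ is feasible for $W+W'$ for every $a>0$. Optimizing over $a$ shows that $\nu_J$ obeys the triangle inequality. So does its smoothed version

$$N_J(W)=\inf_{W=W'+W''}\Big((2L)^{|J|/2}\,\nu_J(W')+2^{|J|}\,\|W''\|_2\Big).$$

Call an operator $B$ on $\mathcal H$ *$j$-diagonal* if it commutes with every $\Pi_{x_j}$. For such $B$, the definitions give $N_j(BW)\le\|B\|\,N_j(W)$.

Let $F=(F_1,\dots,F_m)$ be two-universal functions, independent of each other and of $XE$. Put $S_j=F_j(X_j)$ and $S=(S_1,\dots,S_m)$. Define the commuting Hermitian operators

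$$\Pi_j^{s_j}=\sum_{x_j:\,F_j(x_j)=s_j}\Pi_{x_j},\qquad D_J^{s_J}=\prod_{j\in J}\big(\Pi_j^{s_j}-\tfrac1L\mathbb 1\big).$$

The first tool is a bilinear form of privacy amplification [RK05]. Only one of its two arguments has to have high entropy, and this is what will control the interference terms.

**Lemma 3.1.** *For all $W,U:\mathcal H_E\to\mathcal H$ that do not depend on $F$,*

$$\mathbb E_F\sum_{s_J}\big\|W^\dagger D_J^{s_J}U\big\|_1\le N_J(W)\,\|U\|_2 .$$

*Proof.* We begin with a single two-universal function $F$ and vectors $v_x$ in a Hilbert space, and claim that

$$\mathbb E_F\sum_s\Big\|\sum_x\big(\delta_{F(x),s}-\tfrac1L\big)v_x\Big\|^2\le2\sum_x\|v_x\|^2.\tag{4}$$

The left side equals $\sum_{x,x'}c_{xx'}\langle v_x,v_{x'}\rangle$, where $c_{xx'}=\Pr[F(x)=F(x')]-1/L$. So the matrix $c$ is positive semidefinite. Its diagonal entries are at most $1$ and its other entries are at most $0$. Testing it on the vector $(\|v_x\|)_x$ gives $\sum_{x\ne x'}|c_{xx'}|\,\|v_x\|\|v_{x'}\|\le\sum_x\|v_x\|^2$, and (4) follows.

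Now let $\sigma$ attain $\nu_J(W)$ and put $V=W\sigma^{-1/2}$. Then $W=V\sigma^{1/2}$ and $\|\Pi_{x_J}V\|\le1$. By Hölder's inequality,

$$\|W^\dagger D_J^{s_J}U\|_1\le\nu_J(W)\,\|V^\dagger D_J^{s_J}U\|_2 .$$

Applying (4) in the Hilbert–Schmidt norm, once for each $j\in J$, gives

$$\mathbb E_F\sum_{s_J}\|V^\dagger D_J^{s_J}U\|_2^2\le2^{|J|}\sum_{x_J}\|V^\dagger\Pi_{x_J}U\|_2^2\le2^{|J|}\sum_{x_J}\|\Pi_{x_J}U\|_2^2=2^{|J|}\|U\|_2^2 .$$

By Cauchy–Schwarz over the $L^{|J|}$ values of $s_J$, the quantity in the lemma is at most $(2L)^{|J|/2}\nu_J(W)\|U\|_2$.

It is also at most $2^{|J|}\|W\|_2\|U\|_2$. To see this, expand $D_J^{s_J}$ into $2^{|J|}$ terms. Each factor $1/L$ cancels against the sum over the corresponding $s_j$, and any projective measurement $\{P_a\}$ satisfies $\sum_a\|W^\dagger P_aU\|_1\le\|W\|_2\|U\|_2$.

Finally, write $W=W'+W''$ and use the first bound for $W'$ and the second for $W''$. ∎

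The second tool splits the entropy evenly. It uses a projector that in general does not commute with the measurement of $X$.

**Lemma 3.2 (Coherent Splitting).** *Let $i\ne j$, and let $\tilde K:\mathcal H_E\to\mathcal H$ satisfy $\nu_{\{i,j\}}(\tilde K)^2\le2^{-\alpha}$. Then there is an $i$-diagonal projector $Q$ such that*

$$\nu_i(Q^\perp\tilde K)^2\le2^{-\alpha/2}\qquad\text{and}\qquad\nu_j(QW)^2\le2^{-\alpha/2}\|W\|_2^2\quad\text{for every }W.$$

*Proof.* Write $\tilde K=V\sigma^{1/2}$ as above, with $\operatorname{tr}\sigma\le2^{-\alpha}$ and $\|\Pi_{x_ix_j}V\|\le1$. Let

$$P=\sum_{x_i}\Pi_{x_i}VV^\dagger\Pi_{x_i},$$

and let $Q$ project onto the eigenspaces of $P$ with eigenvalue above $2^{\alpha/2}$. Both $P$ and $Q$ are $i$-diagonal.

We have $\|\Pi_{x_i}Q^\perp V\|^2\le\|Q^\perp PQ^\perp\|\le2^{\alpha/2}$. Hence $2^{\alpha/2}\sigma$ is feasible for $\nu_i(Q^\perp\tilde K)$, which is the first claim.

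For the second, $Q\le2^{-\alpha/2}P$ gives

$$\Pi_{x_j}Q\,\Pi_{x_j}\le2^{-\alpha/2}\sum_{x_i}\Pi_{x_ix_j}VV^\dagger\Pi_{x_ix_j}\le2^{-\alpha/2}\mathbb 1,$$

because the summands are contractions with orthogonal supports. The operator $Q\Pi_{x_j}Q$ has the same norm as $\Pi_{x_j}Q\Pi_{x_j}$. So $2^{-\alpha/2}W^\dagger W$ is feasible for $\nu_j(QW)$. ∎

We can now give the main result.

**Definition 3.3.** *For classical registers $S$ and $C\in[m]$, let $\mathcal U$ be the channel that replaces each $S_j$ with $j\ne C$ by a fresh uniform string. A cq-state $\omega_{SR}$ is* oblivious *if it has an extension $\omega_{SCR}$, classical on $SC$, with $\mathcal U(\omega_{SCR})=\omega_{SCR}$.*

**Theorem 3.4 (Splitting Theorem).** *Let $m\ge2$, $t\ge0$ and $0\le\varepsilon<1$. Suppose that*

$$H^\varepsilon_{\min}(X_J|E)\ge|J|\,\ell+t\qquad\text{for every }J\subseteq[m]\text{ with }|J|\ge2 .$$

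*Then $\delta(\rho_{SFE},\omega_{SFE})\le\eta$ for some oblivious state $\omega$ (with $R=FE$), where*

$$\eta=4\big(\varepsilon+2^{-t/4}\big)\ \text{ if }m=2,\qquad\eta=(3^m+4m^2)\sqrt{2\big(\varepsilon+2^{-t/4}\big)}\ \text{ in general.}$$

*Proof.* Consider any operators $K_0,K_1,\dots,K_m$ that do not depend on $F$ and satisfy $\sum_{j=0}^mK_j^\dagger K_j=K^\dagger K$. Given $F$, define

$$\omega^s=L^{-m}K_0^\dagger K_0+L^{1-m}\sum_{j=1}^mK_j^\dagger\Pi_j^{s_j}K_j .$$

These operators are positive, and their traces sum to $1$. Assign $C=j$ to the term containing $K_j$ for $j\ge1$, and $C=1$ to the term containing $K_0$. Each term then depends on $s$ only through $s_C$, so $\omega$ is oblivious.

The real state has blocks $\rho^s=K^\dagger\Pi_1^{s_1}\cdots\Pi_m^{s_m}K$. Substitute $\Pi_j^{s_j}=D_j^{s_j}+\mathbb 1/L$ in both $\rho^s$ and $\omega^s$. The constant terms cancel, leaving

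$$\rho^s-\omega^s=\sum_{|J|\ge2}L^{|J|-m}K^\dagger D_J^{s_J}K+L^{1-m}\sum_{j=1}^m\Big((K-K_j)^\dagger D_j^{s_j}K+K_j^\dagger D_j^{s_j}(K-K_j)\Big).$$

We apply Lemma 3.1 to every term, taking the adjoint of the last one. Since $\|K_j\|_2\le1$, this gives

$$\delta(\rho_{SFE},\omega_{SFE})\le\frac12\sum_{|J|\ge2}N_J(K)+\sum_{j=1}^mN_j(K-K_j).\tag{5}$$

By Uhlmann's theorem, the hypothesis on $J$ provides an operator $\tilde K_J$ with $\|K-\tilde K_J\|_2\le\varepsilon$ and $\nu_J(\tilde K_J)^2\le2^{-|J|\ell-t}$; see Appendix A.2. Therefore

$$N_J(K)\le2^{|J|/2}\,2^{-t/2}+2^{|J|}\varepsilon.\tag{6}$$

For each ordered pair $i\ne j$, apply Lemma 3.2 to $\tilde K_{\{i,j\}}$ with $\alpha=2\ell+t$. This gives an $i$-diagonal projector $Q_{ij}$ with

$$N_i(Q_{ij}^\perp K)\le\sqrt2\,2^{-t/4}+2\varepsilon,\qquad N_j(Q_{ij}W)\le\sqrt2\,2^{-t/4}\|W\|_2\quad\text{for every }W.\tag{7}$$

If $m=2$, take $K_0=0$, $K_1=Q_{12}K$ and $K_2=Q_{12}^\perp K$. Then $K-K_1=Q_{12}^\perp K$ and $K-K_2=Q_{12}K$. By (6) and (7), the right side of (5) is at most

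$$2^{-t/2}+2\sqrt2\,2^{-t/4}+4\varepsilon\le4\big(\varepsilon+2^{-t/4}\big).$$

For larger $m$, the $K_j$ come from a sequence of projections built from the $Q_{ij}$. This is done in Appendix A.3. ∎

The threshold $2\ell$ cannot be lowered. Let $X_1,X_2$ be independent uniform strings of $\ell-k$ bits each, and let $E$ be trivial. Both hash values then lie in known sets of size at most $2^{\ell-k}$. In an oblivious state this happens with probability at most $2^{-k}$.

## 4 Application: Oblivious Transfer

### 4.1 An Uncertainty Relation With Quantum Memory

Fix $m\ge2$ mutually unbiased bases of $\mathbb C^d$, indexed by $[m]$. Let $A$ consist of $n$ systems of dimension $d$. Choose $\Theta$ uniformly from $[m]^n$ and measure the $i$-th system in basis $\Theta_i$. Let $X_j$ be the string of outcomes at the positions where $\Theta_i=j$, padded with zeros to length $n$.

**Theorem 4.1.** *Let $\rho_{AE}$ be any state, let $J\subseteq[m]$ with $|J|\ge2$, and let $0<\lambda<1$. Put $\kappa=\log(1+2md)$ and $\varepsilon=\sqrt2\cdot2^{-\lambda^2n/(2\kappa^2)}$. If $\varepsilon<1$, then*

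$$H^\varepsilon_{\min}(X_J|\Theta E)\ge\frac{|J|}{2m}\big(n\log d+H_{\min}(A|E)\big)-2\lambda n .$$

*Proof.* Let $\Phi$ be the following channel on a single system $A_1$. It chooses a uniform $j\in[m]$ and measures in basis $j$, with outcome $M_j$. It outputs $Y=(j,M_j)$ if $j\in J$, and $Y=(j,0)$ otherwise.

For distinct $i,j$ and any state on $A_1E$, the relation of [BCCRR10] states that

$$H(M_i|E)+H(M_j|E)\ge\log d+H(A_1|E).$$

Put $\beta=|J|/(2m)$. Averaging over the pairs in $J$ gives

$$H(Y|E)=\log m+\frac1m\sum_{j\in J}H(M_j|E)\ge\log m+\beta\log d+\beta H(A_1|E).$$

Take $p=1+\lambda/\kappa^2$. By (2) for $Y$ and (1) for $A_1$, the hypothesis of Lemma 2.1 holds with $h=\log m+\beta\log d-\lambda$. That lemma, followed by (1) and (3), yields

$$H^\varepsilon_{\min}(Y_1\cdots Y_n|E)\ge n\log m+\beta\big(n\log d+H_{\min}(A|E)\big)-2\lambda n .$$

Moving $\Theta$ into the conditioning costs at most $n\log m$, as one sees by replacing $\sigma$ with $\mathbb 1_\Theta\otimes\sigma$ in the definition of min-entropy. Given $\Theta$, the rest of $Y_1\cdots Y_n$ is a relabeling of $X_J$. ∎

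Call $E$ *$q$-bounded* if it consists of a classical register $Z$ and a register $E'$ of dimension at most $2^q$. In that case $\rho_{AZE'}\le\mathbb 1_A\otimes\rho_Z\otimes\mathbb 1_{E'}$, so $H_{\min}(A|E)\ge-q$.

**Corollary 4.2.** *For the BB84 bases, a $q$-bounded $E$, and $\lambda,\varepsilon$ as above,*

$$H^\varepsilon_{\min}(X_1X_2|\Theta E)\ge\frac{n-q}2-2\lambda n .$$

The relation of [DFRSS07] and the chain rule give $n/2-q$ here. The leading term in Corollary 4.2 is attained when $q$ qubits are maximally entangled with $E'$ and the others are in state $|0\rangle$.

### 4.2 The Definition

In randomized 1-out-of-$m$ OT, the sender obtains $\ell$-bit strings $S_1,\dots,S_m$, and a receiver with input $c$ obtains $S_c$. For $m=2$, the following is the sender-security condition of [DFRSS07].

**Definition 4.3.** *A protocol is $\varepsilon$-sender-secure against a class of receivers if, for each of them, the final state $\rho_{SR}$ of sender and receiver has an extension by a classical $C\in[m]$ such that $\delta\big(\rho_{SCR},\mathcal U(\rho_{SCR})\big)\le\varepsilon$.*

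This asks for an extension of the real state, whereas Theorem 3.4 extends a nearby state. The difference costs a square root.

**Lemma 4.4.** *If $\rho_{SR}$ is $\eta$-close to an oblivious state, it satisfies the condition of Definition 4.3 with $\varepsilon=2\sqrt{2\eta}$.*

*Proof.* Let $\omega_{SCR}$ be as in Definition 3.3. The fidelity of $\rho_{SR}$ and $\omega_{SR}$ is at least $1-\eta$. By Uhlmann's theorem, some extension $\rho_{SCR}$ is within distance $\sqrt{2\eta}$ of $\omega_{SCR}$. Dephasing $S$ and $C$ preserves this bound and the marginal $\rho_{SR}$. The claim follows from $\mathcal U(\omega)=\omega$ and the triangle inequality. ∎

### 4.3 The Protocol

For $m=d=2$, the following is the protocol of [DFRSS07].

> **Rand 1-$m$ QOT$^\ell$.** The receiver has input $c\in[m]$.
> 1. The sender draws $n$ uniform symbols from $\{0,\dots,d-1\}$ and a uniform $\theta\in[m]^n$. She transmits the $i$-th symbol in basis $\theta_i$.
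> 2. The receiver measures every system in basis $c$.
> 3. *The memory bound applies.* The sender announces $\theta$ and independent two-universal functions $F_1,\dots,F_m$. She outputs $S_j=F_j(X_j)$ for each $j$, where $X_j$ is the padded string of symbols sent in basis $j$.
> 4. The receiver reads $X_c$ off his outcomes and outputs $F_c(X_c)$.

Correctness is immediate. Receiver-security is perfect by the argument of [DFRSS07]: the receiver sends nothing, and a dishonest sender's strings are defined by postponing the measurements until $\theta$ is known. A dishonest receiver is called $q$-bounded if his register $E$ at the start of Step 3 is $q$-bounded. He is otherwise unrestricted.

**Theorem 4.5.** *Let $0<g\le n$. The implied constants below depend only on $m$ and $d$.*

1. *If $2m\ell+q\le n\log d-g$, the protocol is $\varepsilon$-sender-secure against $q$-bounded receivers with $\varepsilon=O(2^{-\Omega(g^2/n)})$.*
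2. *If $q\le n\log d$ and $2m\ell+q\ge n\log d+g$, then $\varepsilon$-sender-security against $q$-bounded receivers forces $\varepsilon\ge1-O(2^{-\Omega(g^2/n)})$.*

*Proof.* For the first claim, let the sender transmit halves of maximally entangled pairs, keep the other halves $A$, and measure them in Step 3. She uses the complex conjugate bases, which are again mutually unbiased. This does not change the final state.

Apply Theorem 4.1 with $\lambda=g/(4mn)$. If its smoothing parameter $\varepsilon'$ is at least $1$, then $g^2/n=O(1)$ and there is nothing to prove. Otherwise, every $J$ with $|J|\ge2$ satisfies

$$H^{\varepsilon'}_{\min}(X_J|\Theta E)\ge\frac{|J|}{2m}(2m\ell+g)-\frac g{2m}\ge|J|\,\ell+\frac g{2m}.$$

Theorem 3.4, with side information $\Theta E$, and Lemma 4.4 give the claim for $R=F\Theta E$. Whatever the receiver does afterwards is a channel on $R$. It commutes with $\mathcal U$ and does not increase the distance.

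For the second claim, the receiver stores $u=\lfloor q/\log d\rfloor$ systems and measures them once $\theta$ is announced. He divides the other $n-u$ systems as evenly as possible, and measures one part in basis $1$ and the other in basis $2$.

For $j\in\{1,2\}$, let $n_j$ be the number of symbols of $X_j$ that he does not learn. It is binomial, with at most $(n-u+1)/2$ trials and success probability $1/m$. Hence

$$\mathbb E[n_j]\log d\le\frac{n\log d-q+2\log d}{2m}\le\ell-\frac g{2m}+\log d .$$

By Hoeffding's inequality, except with probability $O(2^{-\Omega(g^2/n)})$, he can write down lists containing $S_1$ and $S_2$ respectively, each of size at most $d\,2^{\ell-g/(4m)}$. After $\mathcal U$ is applied, at least one of these two strings is fresh, whatever the value of $C$. Both then lie in their lists with probability at most $d\,2^{-g/(4m)}$. ∎

The attack works for any post-processing in which $S_j$ is a function of $X_j$ and the sender's announcement. The first claim uses the memory bound only through $H_{\min}(A|E)\ge-q$. It therefore covers every storage device, of any size, that guarantees this inequality.

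## 5 Application: Quantum Bit Commitment

Here we index the two BB84 bases by $0$ (computational) and $1$ (Hadamard), and put $I_b=\{i:\theta_i=b\}$. The scheme of [DFSS05] is as follows.

> **comm.**
> 1. The verifier encodes a uniform $x\in\{0,1\}^n$ in uniform bases $\theta\in\{0,1\}^n$ and sends the qubits.
> 2. To commit to $b$, the committer measures them all in basis $b$, obtaining $x'$.
> 3. *The memory bound applies.* To open, he sends $(b,x')$. The verifier checks that $x$ and $x'$ agree on $I_b$.

Let $ZE'$ be the committer's $q$-bounded register at the start of Step 3.

**Definition 5.1.** *The scheme is* strongly $\varepsilon$-binding *if, for every such committer, there is a bit $B$, sampled from $(x,\theta,Z)$, such that every opening strategy opens $1-B$ successfully with probability at most $\varepsilon$. It is* weakly $\varepsilon$-binding *if the best probabilities $p_0,p_1$ of opening $0$ and $1$ from the same state satisfy $p_0+p_1\le1+\varepsilon$.*

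In [DFRSS07] the strong condition is imposed conditionally on each value of $B$. That version implies ours. Ours implies it with error $\varepsilon+\sqrt\varepsilon$, after making $B$ constant if one of its values has probability below $\sqrt\varepsilon$.

**Theorem 5.2.** *Consider $q$-bounded committers.*

1. *If $n/2-q\in\Omega(n)$, the scheme is strongly $2^{-\Omega(n)}$-binding.*
2. *If $q-n/2\in\Omega(n)$, strong $\varepsilon$-binding forces $\varepsilon\ge\frac12-2^{-\Omega(n)}$. This holds even if $B$ may be any classical extension of the joint state.*
3. *If $n-q\in\Omega(n)$, the scheme is weakly $2^{-\Omega(n)}$-binding.*

The last threshold is optimal, since storing all $n$ qubits gives $p_0=p_1=1$.

*Proof.* The first claim is proved in Appendix A.4.

For the second, we may assume $q\le n$. The committer draws a uniform binary $r\times n$ matrix $G$, where $r=n-q+1$, and gives up if its rank is below $r$. He prepares a control qubit in state $(|0\rangle+|1\rangle)/\sqrt2$ and, controlled on it, applies a Hadamard gate to every received qubit. Writing $|y\rangle$ for the computational basis of these qubits, he then measures only the syndrome $Gy$. He records $G$ and the syndrome in $Z$. The remaining state lies in a space of dimension $2\cdot2^{n-r}=2^q$.

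In the branch where the control is $b$, the string $y$ equals $x$ on $I_b$ and is uniform on $I_{1-b}$. Since $n/2-r\in\Omega(n)$, the columns of $G$ in $I_0$ and those in $I_1$ both have rank $r$, except with probability $2^{-\Omega(n)}$. In that case every syndrome has probability $2^{-r}$ in both branches, so the branches keep equal weight after the measurement.

Measuring the whole memory now gives a uniform bit $b$ together with a valid opening of $b$. Given $(x,\theta,Z)$, the memory is pure, so it is independent of any classical $B$. Hence $b=1-B$ with probability $1/2$.

For the third claim, let the verifier privately hash her two substrings to $\ell=\lfloor(n-q)/8\rfloor$ bits. Together with $\theta$ and the hash functions, the committer's register is the view of a $q$-bounded receiver in the OT protocol. Theorem 4.5 provides a bit $C$ for this state. A successful opening of $b$ yields a correct guess of the hash value $S_b$, so

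$$p_b\le\Pr[C=b]+2^{-\ell}+2^{-\Omega(n)}.$$

Adding the bounds for $b=0$ and $b=1$ completes the proof. ∎

## 6 Open Problems

It is natural to ask for a $k$-out-of-$m$ version of Theorem 3.4. Its hypothesis would concern only sets with $|J|>k$, and $C$ would be a set of $k$ indices. Our argument does not cover this, because the sets that the adversary may know can overlap.

Our error bound also grows exponentially with $m$. Password-based identification [DFSS07] has very large $m$ but needs a weaker conclusion, and a version suited to it would be useful. Finally, the projector in Lemma 3.2 depends on a full description of the state. We do not know when $C$ can be extracted efficiently.

## A Proofs

### A.1 Proof of Lemma 2.1 (Multiplicativity)

For an operator $T$ on $EA$, define

$$\|T\|_{(1,p)}=\inf\big\{\|a\|_{2p'}\|M\|_p\|b\|_{2p'}:\ T=(a\otimes\mathbb 1)M(b\otimes\mathbb 1)\big\}.$$

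We use the following facts from [DJKR06].

- For a state, $\|\rho\|_{(1,p)}=2^{-H_p(A|E)/p'}$ (their Eqs. (3.19) and (3.21)).
- The completely bounded $r\to p$ norm of $\Phi$ is the supremum of $\|\Psi(T)\|_{(1,p)}/\|T\|_{(1,r)}$ over all $E$ and $T$, where $\Psi=\mathrm{id}_E\otimes\Phi$ (their Eq. (3.5)).
- For $r\le p$, this norm is multiplicative under tensor products of completely positive maps (their Theorem 11).

The supremum may be restricted to positive $T$. Indeed, given a factorization of $T$, put $T_1=a|M^\dagger|a^\dagger$ and $T_2=b^\dagger|M|b$. Then

$$\|T_1\|_{(1,r)}\|T_2\|_{(1,r)}\le\big(\|a\|_{2r'}\|M\|_r\|b\|_{2r'}\big)^2\qquad\text{and}\qquad\begin{pmatrix}T_1&T\\T^\dagger&T_2\end{pmatrix}\ge0 .$$

By complete positivity, $\Psi(T)=\Psi(T_1)^{1/2}\,\Gamma\,\Psi(T_2)^{1/2}$ for some contraction $\Gamma$. Their Lemma 9 then gives $\|\Psi(T)\|_{(1,p)}^2\le\|\Psi(T_1)\|_{(1,p)}\|\Psi(T_2)\|_{(1,p)}$, as required.

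The hypothesis of Lemma 2.1 therefore says that the norm of $\Phi$ is at most $2^{-h/p'}$. Since $\beta\le1$, we have $r\le p$. So the norm of $\Phi^{\otimes n}$ is at most $2^{-nh/p'}$, which is the conclusion. ∎

### A.2 Smoothing the Purification

We show that $H^\varepsilon_{\min}(X_J|E)\ge\alpha$ gives an operator $\tilde K$ with $\|K-\tilde K\|_2\le\varepsilon$ and $\nu_J(\tilde K)^2\le2^{-\alpha}$.

Let $\tilde\rho$ be a subnormalized cq-state on $X_JE$ that attains the smooth entropy. Its fidelity with $\rho_{X_JE}$ is

$$f=\sum_{x_J}\big\|\sqrt{\rho^{x_J}}\sqrt{\tilde\rho^{x_J}}\big\|_1,\qquad 1-\varepsilon^2\le f^2\le1 .$$

By polar decomposition, $\Pi_{x_J}K=U_{x_J}\sqrt{\rho^{x_J}}$ for an isometry $U_{x_J}$ from $\mathcal H_E$ into the range of $\Pi_{x_J}$. Choose unitaries $V_{x_J}$ on $\mathcal H_E$ so that $K'=\sum_{x_J}U_{x_J}V_{x_J}\sqrt{\tilde\rho^{x_J}}$ satisfies $\operatorname{tr}K^\dagger K'=f$.

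Then $K'^\dagger\Pi_{x_J}K'=\tilde\rho^{x_J}$, so $\nu_J(K')^2\le2^{-\alpha}$. The operator $\tilde K=fK'$ satisfies the same bound, and

$$\|K-\tilde K\|_2^2=1-2f^2+f^2\operatorname{tr}\tilde\rho\le1-f^2\le\varepsilon^2 .\qquad∎$$

### A.3 Proof of Theorem 3.4 (General $m$)

Put $\gamma=2(\varepsilon+2^{-t/4})$. We may assume $\gamma\le1$. By (7),

$$N_i(Q_{ij}^\perp K)\le\gamma,\qquad N_j(Q_{ij}W)\le\gamma\|W\|_2 .$$

For fixed $i$, we first merge the projectors $Q_{ij}$ into an approximate intersection. Let $T_i=\sum_{j\ne i}Q_{ij}^\perp$, and let $Q_i$ be the spectral projector of $T_i$ for the interval $[0,\gamma]$. Both are $i$-diagonal.

For $j\ne i$ we have $\|Q_{ij}^\perp Q_i\|^2\le\|Q_iT_iQ_i\|\le\gamma$. Hence, for every $W$,

$$N_j(Q_iW)\le N_j(Q_{ij}Q_iW)+2\|Q_{ij}^\perp Q_iW\|_2\le3\sqrt\gamma\,\|W\|_2.\tag{8}$$

Next put $B_{ij}=T_i^{-1}Q_i^\perp Q_{ij}^\perp$. This operator is $i$-diagonal. Since $Q_{ij}^\perp\le T_i$, it satisfies $B_{ij}B_{ij}^\dagger\le T_i^{-1}Q_i^\perp\le\gamma^{-1}\mathbb 1$. Moreover $\sum_{j\ne i}B_{ij}Q_{ij}^\perp=Q_i^\perp$. Thus

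$$N_i(Q_i^\perp K)\le\sum_{j\ne i}\|B_{ij}\|\,N_i(Q_{ij}^\perp K)\le m\sqrt\gamma.\tag{9}$$

Now apply the $Q_j$ in order. Set

$$R_0=K,\qquad K_j=Q_jR_{j-1},\qquad R_j=Q_j^\perp R_{j-1}\quad(1\le j\le m),\qquad K_0=R_m .$$

Then $\sum_{j=0}^mK_j^\dagger K_j=K^\dagger K$ and $\|R_j\|_2\le1$. Also $R_{j-1}=K-\sum_{1\le i<j}K_i$, and so

$$K-K_j=Q_j^\perp K+\sum_{1\le i<j}Q_jQ_iR_{i-1}.$$

Since $Q_j$ is a $j$-diagonal projector, it does not increase $N_j$. By (8) and (9), $N_j(K-K_j)\le4m\sqrt\gamma$.

Finally, (6) gives $\sum_{|J|\ge2}N_J(K)\le\sum_J2^{|J|}\gamma=3^m\gamma$. The right side of (5) is therefore at most $(3^m+4m^2)\sqrt\gamma$. ∎

### A.4 Proof of Theorem 5.2, First Claim (Strong Binding)

We use the entangled version of the scheme, in which the verifier obtains $x$ by measuring her register $A$ in the bases $\theta$.

Let $H_{\rm bin}$ be the binary entropy. Choose a constant $0<\mu<1/2$ so small that $w=H_{\rm bin}(\mu)\,n$ satisfies $q+2w+3\mu n\le n/2$. A Hamming ball of radius $\mu n$ has at most $2^w$ elements. Put $k=q+w+\mu n$.

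Let $Y$ be the outcome of measuring all of $A$ in basis $0$, and define

$$\mathcal T_z=\{y:\ P_{Y|Z}(y|z)>2^{-k}\},\qquad\text{so that }|\mathcal T_z|\le2^k .$$

Set $B=0$ if $x$ agrees on $I_0$ with some member of $\mathcal T_Z$, and $B=1$ otherwise. An opening strategy is a family of POVMs $\{M^z_{b,x'}\}$ on $E'$ that does not depend on $\theta$.

*Opening $0$ when $B=1$.* This event depends on $x$ only through the positions in $I_0$. We may therefore measure all of $A$ in basis $0$ and choose $\theta$ last. The event then requires that $Y\notin\mathcal T_Z$ and that $Y$ and $x'$ agree on $I_0$.

If $Y$ and $x'$ are at distance more than $\mu n$, they agree on $I_0$ with probability at most $2^{-\mu n}$. For the remaining case, note that given $Y=y$ and $Z=z$, the opening $(0,x')$ has probability at most $\operatorname{tr}M^z_{0,x'}$. So, given $Z=z$, the probability of an opening $(0,x')$ with $Y\notin\mathcal T_z$ and $Y$ within distance $\mu n$ of $x'$ is at most

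$$\sum_{x'}2^w\,2^{-k}\operatorname{tr}M^z_{0,x'}\le2^{w-k+q}=2^{-\mu n}.$$

*Opening $1$ when $B=0$.* Fix $z$ and the opening $(1,x')$. The conditional state of $A$ is independent of $\theta$, and by convexity we may take it to be a unit vector $v$.

For given $\theta$, the event is described by a product $\Gamma_\theta\Lambda_\theta$ of commuting projectors. Here $\Gamma_\theta$ projects the qubits in $I_0$ onto at most $2^k$ computational basis strings, and $\Lambda_\theta$ projects the qubits in $I_1$ onto the Hadamard encoding of $x'$.

Expand $v$ in the Hadamard basis and write $v=v'+v''$, where $v'$ collects the strings within distance $\mu n$ of $x'$. Then

$$\|\Gamma_\theta\Lambda_\theta v\|^2\le2\|\Gamma_\theta v'\|^2+2\|\Lambda_\theta v''\|^2 .$$

As before, $\mathbb E_\theta\|\Lambda_\theta v''\|^2\le2^{-\mu n}$. Every Hadamard basis vector $e$ satisfies $\|\Gamma_\theta e\|^2\le2^{k-|I_0|}$, and $v'$ involves at most $2^w$ such vectors. By Cauchy–Schwarz, $\|\Gamma_\theta v'\|^2\le2^{w+k-|I_0|}$. This is at most $2^{-\mu n}$ when $|I_0|\ge(\frac12-\mu)n$, which fails with probability at most $e^{-2\mu^2n}$.

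Altogether, the committer opens $1-B$ with probability at most $6\cdot2^{-\mu n}+e^{-2\mu^2n}$. ∎
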